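\documentclass[pre,twocolumn,floatfix]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{The}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem*{Not}{Notation}

\newcommand{\eM}{\mbox{$\epsilon$-machine}}
\newcommand{\hmu}{h_\mu}
\newcommand{\bmu}{b_\mu}
\newcommand{\rmu}{r_\mu}
\newcommand{\qmu}{q_\mu}
\newcommand{\hE}{h_{\mathrm{Even}}}
\newcommand{\etab}{\bar\eta}

\begin{document}

\title{Extremal Information Architecture of\\ Discrete-Time Renewal Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Part of the information that a stochastic process generates is shared with its
future (bound information) and the rest is not (ephemeral information). How
much information can a renewal process bind, given that it starts afresh at
every event? We show that, among all stationary discrete-time renewal processes
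with a given event rate, the two-state Even Process uniquely maximizes the sum
of entropy rate and bound information. As a result, no such process has bound
information above $\log_2\frac{1+\sqrt5}{2}$ bits or past-present-future
co-information below $\log_2\frac34$ bits, and each limit is attained by
exactly one of them. The explanation is arithmetic. Ephemeral information is a
weighted count of solutions to $i+j=n$ among the interevent intervals, and our
inequality is a sharp entropic form of the fact that no sum-free set is denser
than the odd numbers. We also show that, as the event rate tends to zero,
binding all but a vanishing fraction of the entropy rate costs at least one bit
per event relative to the Poisson process, and that one bit suffices.
\end{abstract}

\maketitle

\section{Introduction}

Renewal processes are the standard first model for sequences of events, from
neuronal spikes to the visits of a Markov chain to a fixed state. Marzen and
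Crutchfield \cite{Marz14} showed that in discrete time they typically have
infinitely many causal states. They also expressed a renewal process's
\emph{information architecture} in terms of its interevent distribution. Four
of the quantities involved concern us here \cite{Jame11}:
\begin{itemize}
\item[--] the \emph{entropy rate} $\hmu$, the new information in a measurement;
\item[--] the \emph{bound information} $\bmu$, the part of $\hmu$ that the
future reveals;
\item[--] the \emph{ephemeral information} $\rmu$, the part that it does not;
and
\item[--] the \emph{co-information} $\qmu$ of past, present, and future, which
is negative when the past and future say more about the present together than
the sum of what they say separately.
\end{itemize}
For their main example, the Simple Nonunifilar Source, $\bmu$ peaks at
intermediate parameters and $\qmu$ is often slightly negative. This prompts a
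question that the formulae do not settle by inspection. Over \emph{all}
interevent distributions, how large can $\bmu$ be, how negative can $\qmu$ be,
and which processes reach the extremes?

The closest earlier results are those of Abdallah and Plumbley, who proposed
$\bmu$ as a complexity measure and examined its maximization over Markov chains
\cite{Abda09}. They showed that its analog for finitely many unconstrained bits
is maximized by parity processes \cite{Abda10}. Their example implies that, for
general stationary binary processes, the trivial bounds $\bmu\le1$ bit and
$\qmu\ge-1$ bit cannot be improved. Later work on renewal processes extended
the formulae to continuous time \cite{Marz15,Marz16} and found that almost all
of the entropy rate of finely binned model spike trains is ephemeral
\cite{Marz15}. We know of no nontrivial bound on $\bmu$ or $\qmu$ that holds
across the renewal class.

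We find the sharp bounds at every event rate. They follow from one inequality,
whose only case of equality is the Even Process. That process is a stock
example in computational mechanics, and its own information measures are well
known \cite{Jame11,Jurg25}. What is new is that no other renewal process,
however many causal states it has, does as well.

The proof rests on a link to additive combinatorics. Ephemeral information
vanishes exactly when the allowed interevent intervals form a sum-free set, so
the task is to show that entropy beyond the sum-free maximum forces a
proportionate amount of it. For subsets of finite abelian groups, the
corresponding problem of counting the solutions to $i+j=n$ was studied by
Samotij and Sudakov \cite{Samo15}. Entropic versions of other additive
statements are also known \cite{Tao09}, including recent work on a conditional
entropy that vanishes exactly on Sidon sets \cite{Woo26}. We use none of these
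results. We do borrow the classical pairing of $i$ with $n-i$ that bounds the
size of a sum-free set of integers \cite{Came90}.

Section \ref{sec:Background} fixes notation. Section \ref{sec:SumFree} solves
the problem for processes without ephemeral information, where the mechanism is
easiest to see. Section \ref{sec:Main} states the general inequality and its
consequences. Section \ref{sec:Sparse} treats rare events, and Sec.
\ref{sec:Conclusions} closes with open questions. The longer proofs are in the
appendices.

\section{Background}
\label{sec:Background}

We recall the processes and measures of interest and then introduce the
candidate extremizer. Formulae use natural logarithms; numerical values of
information measures are quoted in bits.

\subsection{Renewal Processes}

Let $\ldots X_{-1}X_0X_1\ldots$ be a stationary binary process with past
$X_{:0}$, present $X_0$, and future $X_{1:}$. A $1$ is an \emph{event}.
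Throughout, a \emph{renewal process} is such a process in which the
\emph{intervals} between successive event times are independent copies of a
positive integer random variable $T$ with finite mean. We write:
\begin{align*}
f_n=\Pr(T=n)~,\qquad \rho=\Pr(X_0=1)=1/\langle T\rangle~.
\end{align*}
Reference \cite{Marz14} counts the $0$s between events instead, so in its
notation $f_n=F(n-1)$ and $\rho=1/(\mu+1)$. We assume that the \emph{event
rate} satisfies $0<\rho<1$. The excluded case $\rho=1$ is a constant sequence,
for which all of the measures below vanish. The \emph{Poisson process} is the
one with independent symbols.

\subsection{Information Measures}

The four measures are \cite{Jame11}:
\begin{align*}
\hmu&=H[X_0|X_{:0}]~,\\
\rmu&=H[X_0|X_{:0},X_{1:}]~,\\
\bmu&=I[X_0;X_{1:}|X_{:0}]=\hmu-\rmu~,\\
\qmu&=I[X_{:0};X_0;X_{1:}]=H(\rho)-\hmu-\bmu~,
\end{align*}
where $H(\rho)=H[X_0]$ is the binary entropy function. In information theory
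$\rmu$ is called the \emph{erasure entropy} \cite{Verd08}.

For $s,t\ge0$, and with $0\ln0=0$, define:
\begin{align*}
\psi(s,t)=(s+t)\ln(s+t)-s\ln s-t\ln t~.
\end{align*}
This is $s+t$ times the entropy of a coin with odds $s:t$. Two of the formulae
of Ref. \cite{Marz14} can then be written:
\begin{align}
\hmu&=\rho\,H[T]~,\label{eq:h}\\
\rmu&=\rho\sum_{i,j\ge1}\psi(f_if_j,f_{i+j})~.\label{eq:r}
\end{align}
The first is classical. To see the second, suppose that the nearest events
before and after time $0$ are at $-i$ and $j$. This occurs with $X_0=1$ with
probability $\rho f_if_j$ and with $X_0=0$ with probability $\rho f_{i+j}$. All
other intervals have the same distribution in the two cases, so they say
nothing further about $X_0$.

\subsection{The Even Process}

\begin{Def}
Given $0<\rho<1$, let $z=\sqrt{(1-\rho)/(1+\rho)}$. The \emph{Even Process}
with event rate $\rho$ is the renewal process with:
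\begin{align*}
f_n=\begin{cases}(1-z^2)z^{n-1}&n\text{ odd}~,\\0&n\text{ even}~.\end{cases}
\end{align*}
\end{Def}

Its events are separated by even numbers of $0$s, so its realizations lie in
Weiss's even system \cite{Weis73}. (The two symbols are often interchanged in
the literature.) Its \eM\ has two states. State $A$ emits a $1$ and stays put
with probability $1-z^2$, and otherwise emits a $0$ and moves to $B$. State $B$
emits a $0$ and returns to $A$. In the classification of Ref. \cite{Marz14} it
is $\Delta$-Poisson with $\Delta=2$. Its entropy rate is:
\begin{align}
\hE(\rho)=\frac\rho2\ln\frac{1-\rho^2}{4\rho^2}
 +\frac12\ln\frac{1+\rho}{1-\rho}~.
\label{eq:hE}
\end{align}

\section{Renewal Processes without Ephemeral Information}
\label{sec:SumFree}

Two examples set the scene. If one symbol of a Poisson process is erased, the
others are of no help in restoring it: $\rmu=\hmu$ and $\bmu=0$. If one symbol
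of the Even Process is erased, the parity of the surrounding gap restores it:
$\rmu=0$ and $\bmu=\hmu$. The second example generalizes as follows.

\begin{Def}
A set $S$ of positive integers is \emph{sum-free} if $i+j\notin S$ whenever
$i,j\in S$. The case $i=j$ is included.
\end{Def}

\begin{Lem}
\label{lem:sumfree}
A renewal process has $\rmu=0$ if and only if its support $S=\{n:f_n>0\}$ is
sum-free. In that case $\hmu\le\hE(\rho)$.
\end{Lem}

\begin{proof}
The first claim follows from Eq. (\ref{eq:r}), since $\psi(s,t)>0$ exactly when
$st>0$. Now let $S=\{n_1<n_2<\cdots\}$ be sum-free. The sets
$\{n_1,\ldots,n_{k-1}\}$ and $\{n_k-n_1,\ldots,n_k-n_{k-1}\}$ are disjoint
subsets of $\{1,\ldots,n_k-1\}$, so $n_k\ge2k-1$. Define the rank $K$ by
$T=n_K$. Then $H[K]=H[T]$ and $\langle K\rangle\le(\langle T\rangle+1)/2$.
Under this constraint $H[K]$ is largest for the geometric distribution with the
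greatest allowed mean \cite{Cove06}, which is the distribution of $K$ for the
Even Process.
\end{proof}

Lemma \ref{lem:sumfree} does not yet bound $\bmu=\hmu-\rmu$ in general. Giving
the even intervals a little probability raises $\hmu$ with infinite slope, and
a distribution far from that of the Even Process might gain more in $\hmu$ than
it loses to $\rmu$. We need to know the rate of exchange between the two.

\section{Extremal Information Architecture}
\label{sec:Main}

Our main result is that each bit of entropy rate beyond that of the Even
Process brings at least two bits of ephemeral information.

\begin{The}
\label{thm:main}
Every stationary discrete-time renewal process with event rate $0<\rho<1$
satisfies:
\begin{align}
\rmu\ge2\,[\hmu-\hE(\rho)]~,
\label{eq:main}
\end{align}
or, equivalently, $\hmu+\bmu\le2\hE(\rho)$. Equality holds if and only if the
process is the Even Process with event rate $\rho$.
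\end{The}

No constant larger than $2$ works for all $\rho$. Indeed, the Poisson process
has $\rmu=\hmu=H(\rho)$, and Eq. (\ref{eq:hE}) gives
$\hE(\rho)/H(\rho)\to1/2$ as $\rho\to1$.

The proof, in Apps. \ref{app:Local} and \ref{app:Main}, follows that of Lemma
\ref{lem:sumfree} with fractional membership in place of the set $S$. We grade
each $n$ by comparing $f_n$ with $(1-z^2)z^{n-1}$ and use the grades as the
hazard rates of an auxiliary waiting time. Its survival probability up to $n$
is a product over $i<n$. We pair the factor at $i$ with the factor at $n-i$ and
show that a pair can be small only if the matching term of Eq. (\ref{eq:r}) is
large. The factor at $n/2$ has no partner, and when $\rho>3/5$ it can require a
correction to the hazard rates.

Since $\hmu+\bmu=2\bmu+\rmu$, Thm. \ref{thm:main} bounds $\bmu$ with a
remainder term.

\begin{Cor}
\label{cor:b}
Every renewal process satisfies:
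\begin{align*}
\bmu+\tfrac12\rmu\le\hE(\rho)\le\ln\frac{1+\sqrt5}{2}~.
\end{align*}
At each event rate, the Even Process is the unique maximizer of $\bmu$. The
overall maximum, about $0.694$ bits, is attained only by the Even Process with
$\rho=1/\sqrt5$.
\end{Cor}

\begin{proof}
By Eq. (\ref{eq:hE}), $2\hE'(\rho)=\ln[(1-\rho^2)/4\rho^2]$. This is strictly
decreasing and vanishes at $\rho=1/\sqrt5$, where $\hE$ has the stated value.
The rest is Thm. \ref{thm:main}.
\end{proof}

The bound $\bmu\le\hE(\rho)$ would follow from Eq. (\ref{eq:main}) with
constant $1$. The next result uses the constant $2$.

\begin{Cor}
\label{cor:q}
Every renewal process satisfies:
\begin{align*}
\qmu\ge\rho\ln(4\rho)-(1+\rho)\ln(1+\rho)\ge\ln\frac34~.
\end{align*}
At each event rate, the Even Process is the unique minimizer of $\qmu$. The
overall minimum, about $-0.415$ bits, is attained only by the Even Process with
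$\rho=1/3$.
\end{Cor}

\begin{proof}
Theorem \ref{thm:main} gives $\qmu\ge H(\rho)-2\hE(\rho)$, which is the middle
expression. Its derivative $\ln[4\rho/(1+\rho)]$ is strictly increasing and
vanishes at $\rho=1/3$.
\end{proof}

At $\rho=1/3$ we have $z^2=1/2$, so state $A$ tosses a fair coin. This is the
version of the Even Process used as an illustration in Ref. \cite{Jame11}. It
turns out to have the most negative co-information of any renewal process.

\begin{table}[t]
\centering
\begin{tabular}{lccccc}
\hline\hline
Process & $\rho$ & $\hmu$ & $\rmu$ & $\bmu$ & $\qmu$\\
\hline
Poisson & $1/2$ & $1$ & $1$ & $0$ & $0$\\
Even & $1/\sqrt5$ & $0.694$ & $0$ & $\mathbf{0.694}$ & $-0.397$\\
Even & $1/3$ & $0.667$ & $0$ & $0.667$ & $\mathbf{-0.415}$\\
\hline
Parity, $N=4$ & $1/2$ & $0.75$ & $0$ & $0.75$ & $-0.5$\\
\hline\hline
\end{tabular}
\caption{Information measures in bits. Boldface marks the extremes over all
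renewal processes. The parity process, which is not renewal, passes both.}
\label{tab:values}
\end{table}

The renewal assumption is essential, as the parity construction of Ref.
\cite{Abda10} shows. Concatenate independent blocks of length $N\ge2$, each
uniform on the words with an even number of $1$s, and shift the result by a
uniformly random phase. The past almost surely reveals the phase, so any one
symbol can be recovered from the others. In bits, then, $\bmu=\hmu=1-1/N$ and
$\qmu=-1+2/N$. Both renewal limits are already passed at $N=4$; see Table
\ref{tab:values}.

\section{Sparse Renewal Processes}
\label{sec:Sparse}

Events in a finely binned point process are rare. As $\rho\to0$, the entropies
per event of the Poisson and Even Processes are:
\begin{align}
\frac{H(\rho)}\rho=\ln\frac e\rho+o(1)~,\quad
\frac{\hE(\rho)}\rho=\ln\frac e{2\rho}+o(1)~.
\label{eq:sparse}
\end{align}
Both diverge, and they differ by only one bit. Yet all of the first is
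ephemeral and all of the second is bound. Could a process bind nearly
everything while giving up less than one bit? Theorem \ref{thm:main} does not
rule this out, since it guarantees only a bounded amount of ephemeral
information per event. The same method, however, does.

\begin{The}
\label{thm:sparse}
Consider a sequence of renewal processes with $\hmu>0$, $\rho\to0$, and
$\rmu/\hmu\to\theta$. Then:
\begin{align*}
\liminf\frac{H(\rho)-\hmu}{\rho}\ge\ln2-\frac\theta2\ln\frac{4e^2}\theta~.
\end{align*}
For $\theta=0$ the right side is read as $\ln2$, and the Even Processes attain
it.
\end{The}

Appendix \ref{app:Sparse} gives the proof. One bit per event is therefore a
sharp threshold. If the entropy per event stays within a fixed amount, less
than one bit, of the Poisson value, then the ephemeral fraction $\rmu/\hmu$
stays bounded away from zero as $\rho\to0$. We do not claim that the bound is
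sharp for $\theta>0$.

\section{Conclusions}
\label{sec:Conclusions}

Maximizing the bound information of a renewal process is an optimization over
infinitely many parameters, and generic competitors have infinitely many causal
states. The unique solution at each event rate has two. The same process
minimizes the co-information. Both facts trace back to the appearance of
$f_if_j$ and $f_{i+j}$ side by side in the formula for ephemeral information,
which makes that quantity sensitive to the additive structure of the interevent
distribution.

The bounds assume nothing about that distribution beyond a finite mean. They
apply, for instance, to the record of visits to one state of any stationary
irreducible Markov chain, however large. Conversely, a stationary binary
process with $\hmu+\bmu>2\hE(\rho)$ is not a renewal process.

Two questions remain open here. One is the best constant in Eq.
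(\ref{eq:main}) at a fixed event rate, since our example for the optimality of
$2$ needs $\rho\to1$. The other is how the largest $\bmu$ climbs from $0.694$
bits toward $1$ bit when successive intervals are allowed to depend on a
growing number of hidden states.

\appendix

\section{Local Inequalities}
\label{app:Local}

This appendix proves the inequalities in a few real variables that we later
apply term by term.

\begin{Not}
Let $\eta(x)=x\ln(e/x)$, with $\eta(0)=0$, and let $\etab=1-\eta$. For $s\ge0$
let:
\begin{align*}
\Theta(s)=\inf_{0<w\le1}\frac{\psi(s,w)}{\eta(w)}~.
\end{align*}
Fix $0<z<1$ and put $Z=z/(1-z^2)$. For $0\le x\le1$ let:
\begin{align*}
u(x)=\frac{1-(1-z^2)\eta(x)}z=z+\frac{\etab(x)}Z~.
\end{align*}
\end{Not}

The function $\eta$ increases on $[0,1]$ to its global maximum $\eta(1)=1$.
Hence $u$ decreases from $u(0)=1/z$ to $u(1)=z$. Being concave, $\eta$ lies
below its tangent at any $x_0>0$:
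\begin{align}
\eta(x)\le x_0-x\ln x_0~.
\label{eq:tangent}
\end{align}

The function $\psi$ is symmetric and homogeneous of degree one, and it is
concave and nondecreasing in each argument. For $s,t>0$:
\begin{align}
\psi(s,t)=t\,[\ln(es/t)+\gamma(t/s)]~,
\label{eq:gamma}
\end{align}
where $\gamma(r)=(1+1/r)\ln(1+r)-1$ is positive and increasing. Also:
\begin{align}
\frac{d\,\psi(r,1)}{d\ln r}=r\ln(1+1/r)~,
\label{eq:slope}
\end{align}
which increases with $r$. So $\psi(r,1)$ is convex in $\ln r$.

\begin{Lem}
\label{lem:Theta}
The function $\Theta$ is concave and nondecreasing, with $\Theta(0)=0$.
Moreover: (a) $\Theta(1)\ge1$; (b) $\Theta(s)\ge s\ln(1+1/s)$ for $s>0$; and
(c) $\Theta(s)\ge\frac89\eta(s)$ for $0<s\le1$.
\end{Lem}

\begin{proof}
The first sentence holds because $\Theta$ is an infimum of functions with those
properties. Equation (\ref{eq:gamma}) gives (a). By convexity and Eq.
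(\ref{eq:slope}):
\begin{align*}
\psi(s/w,1)&\ge\psi(s,1)+s\ln(1+1/s)\ln(1/w)\\
&\ge s\ln(1+1/s)\ln(e/w)~.
\end{align*}
Multiplying by $w$ gives (b).

For (c) we must show $\psi(s,w)\ge\frac89\eta(s)\eta(w)$ on $(0,1]^2$. By
symmetry, take $w=e^{-v}$ and $s=we^{-\tau}$ with $v,\tau\ge0$. With
$\kappa=\frac89(1+v)e^{-v}<1$, the claim becomes:
\begin{align*}
\psi(e^\tau,1)\ge\kappa\,(1+\tau+v)~.
\end{align*}
The left side is at least $1+\tau$, by Eq. (\ref{eq:gamma}). It is also at
least $(2+\tau)\ln2$, its tangent at $\tau=0$.

If $\kappa\le\ln2$, the second bound suffices, because
$\kappa(1+v)\le\frac89\cdot\frac4e<2\ln2$. If $\kappa>\ln2$, take the convex
combination of the two bounds that has slope $\kappa$ in $\tau$. Since
$\ln2/(1-\ln2)>9/4$, this gives:
\begin{align*}
\psi(e^\tau,1)\ge\kappa(1+\tau)+\tfrac94(1-\kappa)~.
\end{align*}
It remains to check $\kappa v\le\frac94(1-\kappa)$, that is,
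$(1+v)(v+\frac94)e^{-v}\le\frac{81}{32}$. The left side is largest at
$v=(\sqrt{89}-5)/8$, where it is less than $2.51<\frac{81}{32}$.
\end{proof}

The next lemma controls a pair of factors.

\begin{Lem}
\label{lem:pair}
Let $x,y\in(0,1]$ and $p=xy$. Then:
\begin{align}
1-u(x)u(y)&\le(1-z^2)\,p\,[1+z^2+\ln(1/p)]~,\label{eq:pair1}\\
1-u(x)u(y)&<\Theta(p/Z)~.\label{eq:pair2}
\end{align}
\end{Lem}

\begin{proof}
Expanding $u=z\eta+\etab/z$ gives:
\begin{align*}
\frac{1-u(x)u(y)}{1-z^2}=\eta(x)\eta(y)-\frac{\etab(x)\etab(y)}{z^2}~.
\end{align*}
Write $x=e^{-\alpha}$ and $y=e^{-\beta}$. Then $\eta(x)=x(1+\alpha)$ and
$\etab(x)\ge x\alpha^2/2$, and similarly for $y$. The right side is thus at
most:
\begin{align*}
p\Big[1+\alpha+\beta+\alpha\beta-\frac{(\alpha\beta)^2}{4z^2}\Big]
\le p\,[1+\alpha+\beta+z^2]~.
\end{align*}
This is Eq. (\ref{eq:pair1}).

Put $s=p/Z$. If $s\ge1$, Eq. (\ref{eq:pair2}) follows from $\Theta(s)\ge1$. If
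$s<1$, let $L=\ln(1/s)$. The right side of Eq. (\ref{eq:pair1}) equals
$s(zL+k)$, where $k=z(1+z^2-\ln Z)$. We bound $k$ in two ways. From
$\ln(1-z^2)\le-z^2-z^4/2$ and Eq. (\ref{eq:tangent}) with $x_0=2/3$:
\begin{align*}
k\le\eta(z)-\frac{z^5}2\le\frac23+z\ln\frac32-\frac{z^5}2<\frac89~.
\end{align*}
(The polynomial peaks at $z^4=\frac25\ln\frac32$, where it is below $0.873$.)
From $2+\ln t\le et$:
\begin{align*}
k\le z[2+\ln(1/Z)]\le e(1-z^2)<8(1-z)~.
\end{align*}

If $z\le8/9$, the first bound and Lemma \ref{lem:Theta}(c) give
$s(zL+k)<\frac89s(L+1)\le\Theta(s)$. If $z>8/9$, average
$\Theta(s)\ge\frac89s(L+1)$ and $\Theta(s)\ge sL$ with weights $9(1-z)$ and
$9z-8$. The result is $\Theta(s)\ge s[zL+8(1-z)]$, and the second bound on $k$
completes the proof.
\end{proof}

We now turn to an unpaired factor.

\begin{Lem}
\label{lem:diag}
Let $x\in[0,1]$, $s=x^2/Z$, and $u=u(x)$. (a) If $s\le1$, then
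$2(1-u)\le\Theta(s)$. (b) If $s\ge1$, then $u\ge1/(1+s)$.
\end{Lem}

\begin{proof}
(a) For $\kappa>0$, Eq. (\ref{eq:tangent}) and completing the square give:
\begin{align*}
\etab(x)+\kappa x^2\ge1-x_0-\frac{(\ln x_0)^2}{4\kappa}~.
\end{align*}
If the right side is at least $c\in(0,1)$, then:
\begin{align*}
u+\kappa s\ge z+\frac cZ=(1-c)z+\frac cz\ge2\sqrt{c(1-c)}~.
\end{align*}
We use four choices:
\begin{center}
\begin{tabular}{c@{\quad}c@{\quad}c@{\quad}l}
$\kappa$ & $x_0$ & $c$ & bound on $2(1-u)$\\
\hline
$2$ & $0.30$ & $0.50$ & $4s$\\
$1$ & $0.43$ & $0.39$ & $0.05+2s$\\
$1/2$ & $0.57$ & $0.27$ & $0.23+s$\\
$1/4$ & $0.70$ & $0.17$ & $0.5+s/2$
\end{tabular}
\end{center}
On $[0,1]$, the minimum of these four lines is the polygonal path through
$(0,0)$, $(0.025,0.1)$, $(0.18,0.41)$, $(0.54,0.77)$, and $(1,1)$. By Lemma
\ref{lem:Theta}, the values of $\Theta$ at these five values of $s$ are at
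least $0$, $0.104$, $0.434$, $0.775$, and $1$. Since $\Theta$ is concave, the
whole path lies on or below its graph.

(b) Direct substitution gives:
\begin{align*}
Z[(1+s)u-1]=(1+s)\etab(x)-\Big[\frac z{1+z}-zx^2\Big]~.
\end{align*}
The last bracket equals $1+x^2-(1+z)^{-1}-(1+z)x^2$, which is at most
$(1-x)^2$. On the other hand, $\etab(x)\ge(1-x)^2/2$, because
$\etab(1)=\etab'(1)=0$ and $\etab''\ge1$ on $(0,1]$. So the right side is
nonnegative when $s\ge1$.
\end{proof}

When $s>1$, the inequality that we want for an unpaired factor can fail. The
last lemma limits the size of the failure.

\begin{Lem}
\label{lem:exc}
Let $x,w\in[0,1]$, $s=x^2/Z$, $u=u(x)$, and:
\begin{align*}
J_x(v)=\eta(v)-\tfrac12\psi(s,v)~.
\end{align*}
Suppose that $J_x(w)>u\,\eta(w)$. Then $w>0$ and $z<1/2$, and
$\lambda=(1-z^2)J_x(w)/u$ satisfies:
\begin{align}
\lambda&\le\tfrac23(1-z^2)~,\label{eq:cap}\\
3\lambda\ln\tfrac32&<\Theta(w/Z)~.\label{eq:small}
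\end{align}
\end{Lem}

\begin{proof}
Write $J=J_x$. The hypothesis says $\psi(s,w)<2(1-u)\eta(w)$, so $w>0$ and
$\Theta(s)<2(1-u)$. Lemma \ref{lem:diag}(a) forces $s>1$. Then $\Theta(s)\ge1$,
so $z\le u<1/2$ and $Z<2/3$.

We claim that for all $v\in(0,1]$:
\begin{align}
J(v)/u\le\max\{\eta(v),2/3\}~.
\label{eq:claim}
\end{align}
By Lemma \ref{lem:diag}(b), it is enough to prove this with $(1+s)J(v)$ on the
left. There are three cases.

First, let $s\ge3$. Equation (\ref{eq:gamma}) gives
$J(v)\le\eta(sv)/(2s)\le1/(2s)$, and $(1+s)/(2s)\le2/3$.

Second, let $s<3$ and $v\ge0.3$. With $\delta=(s-1)/(s+1)$ we have
$\ln s\ge2\delta+\frac23\delta^3$. Also $\gamma(v/s)\ge\gamma(0.1)>0.048$ and
$\ln(e/v)\le2.204$. The maximum of $0.204\,\delta-\frac23\delta^3$ over
$\delta\ge0$ is less than $0.044$, and so:
\begin{align*}
\ln s+\gamma(v/s)\ge2.204\,\delta\ge\delta\ln(e/v)~.
\end{align*}
By Eq. (\ref{eq:gamma}), $\psi(s,v)\ge(1+\delta)\eta(v)$. That is,
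$(1+s)J(v)\le\eta(v)$.

Third, let $s<3$ and $v<0.3$. Here $J'(v)=-\frac12\ln[v(v+s)]>0$. By the second
case, $(1+s)J(v)\le\eta(0.3)<2/3$. This proves Eq. (\ref{eq:claim}).

Since $J(w)/u>\eta(w)$, Eq. (\ref{eq:claim}) at $v=w$ gives Eq.
(\ref{eq:cap}).

Now put $t=w/Z$. If $t\ge1$, Eq. (\ref{eq:small}) holds because
$2\ln\frac32<1\le\Theta(t)$. Suppose that $t<1$, and regard
$J(v)/v=\ln(e/v)-\frac12\psi(s/v,1)$ as a function of $\ln(1/v)$. Since
$s/v>1$, Eq. (\ref{eq:slope}) shows that its slope is at most
$1-\frac12\ln2<\frac23$. Comparing $v=w$ with $v=Z$ gives:
\begin{align*}
J(w)\le tJ(Z)+\tfrac23Zt\ln(1/t)~.
\end{align*}
Multiply by $(1-z^2)/u$. Using Eq. (\ref{eq:claim}) at $v=Z$ and
$(1-z^2)Z=z\le u$, we find:
\begin{align*}
\lambda\le t\max\{(1-z^2)\eta(Z),\tfrac23\}+\tfrac23t\ln(1/t)~.
\end{align*}
By $\ln(1-z^2)\le-z^2$ and Eq. (\ref{eq:tangent}) with $x_0=1/2$:
\begin{align*}
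(1-z^2)\eta(Z)\le\eta(z)-z^3\le\tfrac12+z\ln2-z^3~.
\end{align*}
The last expression peaks at $z^2=\frac13\ln2$, where it is below $0.73$. Hence
$\lambda\le0.73\,\eta(t)$. Finally, $0.73\cdot3\ln\frac32<0.888<\frac89$, so
Lemma \ref{lem:Theta}(c) gives Eq. (\ref{eq:small}).
\end{proof}

\section{Extremal Information Architecture}
\label{app:Main}

By Eqs. (\ref{eq:h}) and (\ref{eq:r}), we may work with the per-event
quantities:
\begin{align*}
D=H[T]-\frac{\hE(\rho)}\rho~,\quad
R=\sum_{i,j\ge1}\psi(f_if_j,f_{i+j})~.
\end{align*}
Both are finite, as $\rmu\le\hmu\le\ln2$. In these terms the main result reads
as follows.

\medskip
\noindent\textbf{Theorem \ref{thm:main}.}
\emph{Every renewal process with $0<\rho<1$ has $D\le R/2$, with equality if
and only if it is the Even Process.}

\begin{proof}
\emph{Step 1: Change of variables.} Let $z=\sqrt{(1-\rho)/(1+\rho)}$. For all
$n\ge1$, even or odd, put:
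\begin{align*}
\nu_n=(1-z^2)z^{n-1}~,\qquad x_n=\min\{1,f_n/\nu_n\}~.
\end{align*}
Since $\ln\nu_n$ is affine in $n$, the sum $-\sum_nf_n\ln\nu_n$ depends only on
$\langle T\rangle$. Evaluating it on the Even Process shows that it equals
$\hE(\rho)/\rho$. Therefore:
\begin{align}
D=\sum_n\nu_n\eta(f_n/\nu_n)-1\le\sum_n\nu_n\eta(x_n)-1~.
\label{eq:D}
\end{align}
Next, $\nu_i\nu_j=\nu_{i+j}/Z$. Since $\psi$ is monotone and homogeneous:
\begin{align}
R\ge\sum_n\nu_nR_n~,\quad R_n=\sum_{i+j=n}\psi(x_ix_j/Z,x_n)~.
\label{eq:R}
\end{align}
The last sum is over ordered pairs of positive integers.

\emph{Step 2: Hazard rates.} Call $n$ \emph{exceptional} if $n=2i$ and
$J_{x_i}(x_n)>u(x_i)\eta(x_n)$. Call it \emph{ordinary} otherwise. Define:
\begin{align*}
a_n&=\begin{cases}\eta(x_n)&n\text{ ordinary}~,\\
J_{x_i}(x_n)/u(x_i)&n=2i\text{ exceptional}~,\end{cases}\\
\lambda_n&=(1-z^2)a_n~,\qquad u_n=(1-\lambda_n)/z~.
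\end{align*}
For ordinary $n$ we have $u_n=u(x_n)$. For exceptional $n$, Lemma \ref{lem:exc}
gives $x_n>0$, $z<1/2$, and $\lambda_n\le\frac23(1-z^2)<1-z$, so that $u_n>1$.
In both cases $\eta(x_n)\le a_n\le1$ and $u_n\ge z$.

Let $\Pi_n=\prod_{i<n}u_i$. Then
$\nu_na_n\Pi_n=\lambda_n\prod_{i<n}(1-\lambda_i)$, and these terms telescope:
\begin{align}
\sum_n\nu_na_n\Pi_n=1-\prod_{n\ge1}(1-\lambda_n)\le1~.
\label{eq:telescope}
\end{align}

\emph{Step 3: Paired factors.} Write $t_+=\max\{t,0\}$. We claim that for all
$i$ and $j$:
\begin{align}
(1-u_iu_j)_+\le\Theta(x_ix_j/Z)~,
\label{eq:P}
\end{align}
with strict inequality if $x_ix_j>0$.

If $x_i=0$, then $u_i=1/z$ and both sides vanish. The same holds if $x_j=0$.
Suppose that $x_ix_j>0$, so that the right side is positive by Lemma
\ref{lem:Theta}(b). If both indices are ordinary, apply Lemma \ref{lem:pair}.
If both are exceptional, the left side is zero.

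Finally, let $i$ be exceptional and $j$ ordinary. Then:
\begin{align*}
1-u_iu_j=\lambda_i-(1-\lambda_i)\frac{1-z^2}{z^2}\,\etab(x_j)~.
\end{align*}
Since $1-\lambda_i>z$ and $z<1/2$, the coefficient multiplying $\etab(x_j)$ is
at least $2(1-z^2)\ge3\lambda_i$. Hence:
\begin{align*}
1-u_iu_j&\le\lambda_i\,[3\eta(x_j)-2]\le3\lambda_ix_j\ln\tfrac32\\
&<x_j\Theta(x_i/Z)\le\Theta(x_ix_j/Z)~.
\end{align*}
The last three steps use Eq. (\ref{eq:tangent}) with $x_0=2/3$, Eq.
(\ref{eq:small}), and the concavity of $\Theta$.

\emph{Step 4: The unpaired factor.} For $n=2i$, let $U_n=\min\{1,u_i\}$. Then:
\begin{align}
\eta(x_n)-U_na_n\le\tfrac12\psi(x_i^2/Z,x_n)~.
\label{eq:U}
\end{align}
Indeed, if $u_i\ge1$, the left side is at most zero. If $u_i<1$, then $i$ is
ordinary and $U_n=u(x_i)$. The definition of $a_n$ then gives
$U_na_n\ge J_{x_i}(x_n)$, which is Eq. (\ref{eq:U}). For odd $n$, let $U_n=1$
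and note that $\eta(x_n)-U_na_n=0$.

\emph{Step 5: Summation.} Let $V_n=\prod_{i<n/2}\min\{1,u_iu_{n-i}\}$. Then
$\Pi_n\ge U_nV_n$ and $1-V_n\le\sum_{i<n/2}(1-u_iu_{n-i})_+$. It follows that:
\begin{align}
&\eta(x_n)-a_n\Pi_n\nonumber\\
&\quad\le V_n[\eta(x_n)-U_na_n]+(1-V_n)\eta(x_n)\nonumber\\
&\quad\le\tfrac12R_n~.
\label{eq:pern}
\end{align}
In the last step, Step 4 bounds the first term by the $i=j$ part of
$\frac12R_n$. Equation (\ref{eq:P}) and the definition of $\Theta$ bound the
second term by $\sum_{i<n/2}\psi(x_ix_{n-i}/Z,x_n)$, which is the remaining
part.

Multiply Eq. (\ref{eq:pern}) by $\nu_n$ and sum over $n$. With Eqs.
(\ref{eq:D})--(\ref{eq:telescope}), this gives:
\begin{align*}
D\le\sum_n\nu_n[\eta(x_n)-a_n\Pi_n]\le R/2~.
\end{align*}

\emph{Step 6: Equality.} The Even Process has $D=R=0$. Conversely, suppose that
$D=R/2$. Then equality holds in Eq. (\ref{eq:telescope}) and, for every $n$,
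throughout Eq. (\ref{eq:pern}). Each factor $1-\lambda_n$ is positive, and it
equals $1$ when $x_n=0$. So equality in Eq. (\ref{eq:telescope}) implies that
the support $S=\{n_1<n_2<\cdots\}$ is infinite.

Take $n\in S$, so that $a_n\ge\eta(x_n)>0$, and take $i<n/2$. Equality in the
first step of Eq. (\ref{eq:pern}) gives $\Pi_n=U_nV_n$. In particular,
$\Pi_n\le1$ and $u_iu_{n-i}\le1$. Equality in the second step, with the
strictness in Eq. (\ref{eq:P}), gives $x_ix_{n-i}=0$. Thus one of the indices
$i$ and $n-i$ has $x=0$ and $u=1/z$. The other must have $u=z$, and so $x=1$.

Since $S$ is infinite, this applies to every $i$. Hence $x_i=1$ and $u_i=z$ on
$S$, while $u_i=1/z$ off $S$. It follows that $\Pi_{n_k}=z^{2k-1-n_k}$, and
$\Pi_{n_k}\le1$ gives $n_k\le2k-1$. Consequently:
\begin{align*}
1=\sum_kf_{n_k}\ge\sum_k\nu_{n_k}\ge\sum_k\nu_{2k-1}=1~.
\end{align*}
This forces $n_k=2k-1$ and $f_{n_k}=\nu_{n_k}$ for all $k$, which is the Even
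Process.
\end{proof}

\section{Sparse Renewal Processes}
\label{app:Sparse}

We keep the notation of App. \ref{app:Main}. By Eq. (\ref{eq:sparse}),
$[H(\rho)-\hmu]/\rho=\ln2-D+o(1)$, and the Even Processes have $D=R=0$. So it
remains to prove the following.

\medskip
\noindent\textbf{Theorem \ref{thm:sparse}.}
\emph{Along a sequence of renewal processes with $\hmu>0$, $\rho\to0$, and
$\rmu/\hmu\to\theta$, we have $\limsup2D\le\theta\ln(4e^2/\theta)$.}

\begin{proof}
This time use $a_n=\eta(x_n)$ for every $n$. Equation (\ref{eq:telescope})
still holds, and now $\Pi_n=\prod_{i+j=n}\sqrt{u(x_i)u(x_j)}$. Let
$p_{ij}=x_ix_j$. Since $u\ge z$, Eq. (\ref{eq:pair1}) gives:
\begin{align*}
\Big(1-\sqrt{u(x_i)u(x_j)}\Big)_+\le(1-z)\,p_{ij}\ln\frac{e^2}{p_{ij}}~.
\end{align*}
Both sides vanish when $p_{ij}=0$. Also
$(1-z)\nu_{i+j}=\frac z{1+z}\nu_i\nu_j\le\frac12\nu_i\nu_j$.

Define:
\begin{align*}
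\omega_{ij}=\nu_i\nu_j\,\eta(x_{i+j})~,\qquad P=\sum_{i,j}\omega_{ij}p_{ij}~,
\end{align*}
and note that $\sum_{i,j}\omega_{ij}\le(1+z)^2\le4$. From Eqs. (\ref{eq:D}) and
(\ref{eq:telescope}), followed by Jensen's inequality:
\begin{align}
2D&\le2\sum_n\nu_n\eta(x_n)(1-\Pi_n)\nonumber\\
&\le\sum_{i,j}\omega_{ij}p_{ij}\ln\frac{e^2}{p_{ij}}
\le P\ln\frac{4e^2}P~.
\label{eq:DP}
\end{align}
On the other hand, Eq. (\ref{eq:R}) and Lemma \ref{lem:Theta}(b) give:
\begin{align*}
R\ge\sum_{i,j}\omega_{ij}p_{ij}\ln\Big(1+\frac Z{p_{ij}}\Big)\ge P\ln(1+Z)~.
\end{align*}
Here $Z=\sqrt{1-\rho^2}/(2\rho)$, so $1+Z\ge1/(2\rho)$. Moreover,
$R=(\rmu/\hmu)H[T]$ and $H[T]\le H(\rho)/\rho\le\ln(e/\rho)$. For $\rho<1/2$,
then:
\begin{align*}
P\le\frac{\rmu}{\hmu}\cdot\frac{\ln(e/\rho)}{\ln[1/(2\rho)]}~.
\end{align*}
Hence $\limsup P\le\theta\le1$. The function $t\ln(4e^2/t)$ is continuous and
increasing on $[0,4e]$, so Eq. (\ref{eq:DP}) completes the proof.
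\end{proof}

\end{document}
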